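\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\newcommand{\cC}{\mathcal C}
\newcommand{\cU}{\mathcal U}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Frac}{Frac}

\title{Partial Time Reversal and Non-Identifiable Invariant Subspaces of Quantum Trajectories}
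\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the pairs of minimal invariant subspaces that a quantum trajectory cannot tell apart, in finite dimension and discrete time, with perfect detection and finitely many outcomes. The Kraus operators may be singular. When trajectories purify in both subspaces, the two stationary records have the same law if and only if a nonzero transition amplitude of the first subspace is a product $hk$ of two matrix product amplitudes and a transition amplitude of the second is $h\bar k$. Without purification, the same holds for powers of suitable determinants of amplitudes. The proof rests on a phase retrieval theorem for noncommutative rational series. We also obtain a rigidity theorem when the Kraus operators of one subspace are invertible and generate a Zariski dense group.
\end{abstract}

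\section{Introduction}

A quantum system subject to repeated indirect measurements evolves along a random path, called a quantum trajectory. For non-demolition measurements, the trajectory collapses onto a pointer state, provided that different pointer states produce different outcome distributions \cite{BB}. It is easy to see when this proviso fails. The Kraus operators act on a pointer state by scalars, and two pointer states are indistinguishable exactly when these scalars differ by phases.

For general measurements, pointer states are replaced by minimal invariant subspaces \cite{BN}. Amini, Bompais and Pellegrini \cite{ABP} proved, in the absence of a transient part, that one of these subspaces is selected exponentially fast. They also designed a feedback that stabilizes a chosen subspace. Both results rest on an identifiability assumption \textbf{(ID)}: different subspaces generate different laws for the measurement record. Benoist, Greggio and Pellegrini \cite{BGP} removed the assumption by grouping the subspaces with the same law into sectors, and proved that a sector is selected exponentially fast. What remains to be understood is what a sector can contain. How are the Kraus operators of two subspaces related, if they generate the same law?

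The question also arises in the study of dissipative freezing, in continuous time. Tindall, Jaksch and S\'anchez Mu\~noz \cite[Section 2.5]{TJS} note that selection fails between subspaces that are unitarily equivalent up to phases, and leave open whether other forms of similarity can prevent it. It is also the basic question of system identification from a measurement record. If the whole quantum output is available, it determines the Kraus operators up to a unitary and a common phase \cite{GK}; see \cite{GKG} for the theory beyond the primitive case. For the classical record, the results we know of are tests for equality of the laws. Equality can be checked on finitely many words, and it amounts to the isomorphism of certain quotients of the linear dynamics of density matrices \cite{IAK,MW,RE}. The closest result is due to Morris \cite[Theorem 9]{Mor}, who works with matrix equilibrium states. It says that the laws agree if and only if corresponding products of Kraus operators have comparable norms, or equivalently equal spectral radii. These tests do not say by what mechanism different Kraus operators can pass them.

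This article identifies the mechanism for discrete-time measurements with perfect detection. Complex conjugation of the Kraus operators, which we call time reversal, does not change the law of the record. Neither does \emph{partial} time reversal, in which a transition amplitude is written as a product of two amplitudes and only one of them is conjugated. We prove that there is no other mechanism when trajectories purify in both subspaces. Without purification, the same statement holds for powers of determinants of amplitudes (Theorem \ref{thm:main}). Partial time reversal can change the dimension, and it can reverse some of the intervals between quantum jumps while leaving the others unchanged. On the other hand, a subspace whose Kraus operators are invertible and generate a Zariski dense group is rigid. Among subspaces of less than twice its dimension, its record determines it up to phases and a unitary or antiunitary map (Theorem \ref{thm:rigid}).

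The main step is a phase retrieval theorem: two noncommutative rational series with the same modulus are always of the form $hk$ and $h\bar k$, with $h$ and $k$ rational (Theorem \ref{thm:phase}). The form of this statement comes from classical phase retrieval \cite{Aku}, from the theorem of Rosenblatt and Seymour on homometric sets \cite{RS}, and from Ritt's factorization of exponential sums \cite{Ritt}. The difficulty here is that the Zariski closure of a semigroup of matrices can be reducible and singular, so that its coordinate ring lacks unique factorization. We show that it can nevertheless be parametrized by finitely many factorial rings, with parameters that are rational series in the word.

The paper is organized as follows. Section \ref{sec:model} presents the model and reduces identifiability to a question on amplitudes. Section \ref{sec:class} states the classification and gives examples. Section \ref{sec:phase} proves the phase retrieval theorem, and Section \ref{sec:rigid} proves the rigidity theorem.

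\section{Quantum trajectories and transition amplitudes}\label{sec:model}

In this section we fix the notation and express the equality of two laws as the equality of two moduli.

Let $\cO$ be a finite set of outcomes, and let $\cO^*$ be the set of finite words, including the empty one. For a family of matrices $V=(V_i)_{i\in\cO}$ and a word $w=i_1\cdots i_n$, put $V_w=V_{i_n}\cdots V_{i_1}$. Tensor products and complex conjugates of families are taken letter by letter. We call $V$ a \emph{Kraus family} on $\cH\cong\CC^d$ if $\sum_iV_i^\dag V_i=I$. Its quantum trajectory is the Markov chain
\[
\rho_{n+1}=\frac{V_i\rho_nV_i^\dag}{\tr(V_i\rho_nV_i^\dag)}\qquad\text{with probability }\tr(V_i\rho_nV_i^\dag).
\]

A family is \emph{irreducible} if its members have no common invariant subspace other than $\{0\}$ and $\cH$. The restriction of a Kraus family to a minimal invariant subspace is an irreducible Kraus family. For such a family, the $V_w$ span all the operators on $\cH$, by Burnside's theorem. The channel $\Phi(X)=\sum_iV_iXV_i^\dag$ has a unique invariant state $\rho_V$, which is positive definite \cite{EHK}, and
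\begin{equation}\label{eq:cesaro}
\frac1n\sum_{m<n}\Phi^m(X)\longrightarrow\tr(X)\,\rho_V .
\end{equation}
The stationary law of the record is defined by
\[
\PP_V(w)=\tr(V_w\rho_VV_w^\dag).
\]
It is shift invariant, and it is ergodic by \eqref{eq:cesaro}. Assumption \textbf{(ID)} fails for two minimal invariant subspaces exactly when their Kraus families $V$ and $W$ satisfy $\PP_V=\PP_W$.

In the sequel, $V$ and $W$ are irreducible Kraus families on $\cH$ and $\cK$, with the same set $\cO$. We write $a\asymp b$ if $C^{-1}b\le a\le Cb$ for a uniform constant $C$, and $\spr$ denotes the spectral radius. The equivalence of the first two statements below is known \cite{Mor}.

\begin{lemma}\label{lem:norm}
The following are equivalent:
\begin{enumerate}
\item[(i)] $\PP_V=\PP_W$;
\item[(ii)] $\|V_w\|\asymp\|W_w\|$;
\item[(iii)] $\|QV_wP\|\asymp\|Q'W_wP'\|$ for some nonzero rectangular matrices $P,Q,P',Q'$.
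\end{enumerate}
\end{lemma}

\begin{proof}
Since $\rho_V$ and $\rho_W$ are positive definite, (i) implies (ii). Clearly (ii) implies (iii). For the Hilbert--Schmidt norm,
\[
\sum_{u\in\cO^n,\,v\in\cO^m}\|QV_{uwv}P\|_2^2=\tr\Big(Q^\dag Q\,\Phi^m\big(V_w\Phi^n(PP^\dag)V_w^\dag\big)\Big).
\]
By \eqref{eq:cesaro}, the Ces\`aro limit in $n$ and $m$ is $\tr(Q^\dag Q\rho_V)\tr(PP^\dag)\,\PP_V(w)$. Thus (iii) gives $\PP_V(w)\asymp\PP_W(w)$. Two equivalent ergodic shift invariant measures are equal.
\end{proof}

\begin{definition}
Let $\cC_V$ be the closure of $\{\lambda V_w:\lambda\ge0,\ w\in\cO^*\}$, and let $r_V$ be the smallest rank of a nonzero element of this semigroup. A \emph{characteristic amplitude} of $V$ is a function
\[
f(w)=\det(QV_wP),
\]
where $P:\CC^{r_V}\to\cH$ and $Q:\cH\to\CC^{r_V}$ are such that $PQ$ belongs to $\cC_V$ and has rank $r_V$. We say that $V$ \emph{purifies} if $r_V=1$. In this case $f$ is a transition amplitude $\langle\phi,V_w\psi\rangle$.
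\end{definition}

This agrees with the usual notion of purification. If the trajectory started from $I/d$ becomes asymptotically pure, then $\cC_V$ contains an element of rank one. Conversely, by \cite{MK}, trajectories purify unless some projector $\pi$ of rank at least two satisfies $\pi V_w^\dag V_w\pi\in\CC\pi$ for all $w$. An element $X\in\cC_V$ of rank one would then satisfy $XV_w\pi=0$ for all $w$, which contradicts irreducibility.

\begin{lemma}\label{lem:det}
A characteristic amplitude satisfies $|f(w)|^{1/r_V}=\spr(V_wPQ)\asymp\|QV_wP\|$.
\end{lemma}

\begin{proof}
The closure of $Q\cC_VP$ is a cone stable under products. If $N$ is a nonzero element of it, then $PNQ$ is a nonzero element of $\cC_V$, so $N$ is invertible. By compactness, $|\det N|^{1/r_V}\asymp\|N\|$ on this cone. Applying this to the powers of $N$ gives $|\det N|^{1/r_V}=\spr(N)$. Finally, $\spr(QV_wP)=\spr(V_wPQ)$.
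\end{proof}

\begin{proposition}\label{prop:modulus}
We have $\PP_V=\PP_W$ if and only if there are characteristic amplitudes $f$ of $V$ and $g$ of $W$ such that $|f|^{r_W}=|g|^{r_V}$ on $\cO^*$.
\end{proposition}

\begin{proof}
Sufficiency follows from Lemmas \ref{lem:det} and \ref{lem:norm}.

Assume $\PP_V=\PP_W$, and let $\cC$ be the closure of $\{(\lambda V_w,\lambda W_w):\lambda\ge0,\ w\in\cO^*\}$. On this semigroup we have $\|X\|\asymp\|Y\|$, hence $\spr(X)=\spr(Y)$. The comparison of norms also shows that $\cC$ projects onto $\cC_V$ and onto $\cC_W$. Choose $(X_1,Y_1)$ and $(X_2,Y_2)$ in $\cC$ with $\rk X_1=r_V$ and $\rk Y_2=r_W$. By irreducibility there is a word $u$ such that $X=X_1V_uX_2$ is nonzero. Then $Y=Y_1W_uY_2$ is nonzero too, so $\rk X=r_V$ and $\rk Y=r_W$. Since $(X,Y)\in\cC$, we have $\spr(V_wX)=\spr(W_wY)$ for every $w$. We conclude by Lemma \ref{lem:det}, applied to $X=PQ$ and $Y=P'Q'$.
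\end{proof}

\section{Classification of non-identifiable subspaces}\label{sec:class}

A function $f:\cO^*\to\CC$ is a \emph{rational series} if $f(w)=\langle a',A_wa\rangle$ for some family of square matrices $A$ and some vectors $a,a'$. No normalization is imposed on $A$. These are the amplitudes of uniform matrix product states, and also the functions computed by weighted finite automata. They are stable under pointwise sums, pointwise products and conjugation. In particular, characteristic amplitudes are rational series. Products and powers of series are always meant pointwise.

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $V$ and $W$ be irreducible Kraus families on finite-dimensional spaces, with the same finite set of outcomes.
\begin{enumerate}
\item[(a)] We have $\PP_V=\PP_W$ if and only if there are characteristic amplitudes $f$ of $V$ and $g$ of $W$, and rational series $h$ and $k$, such that
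\[
f^{\,r_W}=h\,k,\qquad g^{\,r_V}=h\,\bar k .
\]
\item[(b)] Suppose that $V$ and $W$ purify. Then $\PP_V=\PP_W$ if and only if there are families of matrices $A$ and $B$, vectors $a,a',b,b'$, and nonzero vectors $\phi,\psi,\phi',\psi'$ such that, for every word $w$,
\begin{equation}\label{eq:ptr}
\langle\phi,V_w\psi\rangle=\langle a',A_wa\rangle\,\langle b',B_wb\rangle,\qquad
\langle\phi',W_w\psi'\rangle=\langle a',A_wa\rangle\,\overline{\langle b',B_wb\rangle}.
\end{equation}
\end{enumerate}
\end{theorem}

It is a consequence of the next theorem, which is proved in Section \ref{sec:phase}.

\begin{theorem}\label{thm:phase}
Two rational series $f,g$ over a finite alphabet satisfy $|f|=|g|$ if and only if there are rational series $h,k$ such that $f=hk$ and $g=h\bar k$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For (a), combine Proposition \ref{prop:modulus} with Theorem \ref{thm:phase}, applied to $f^{r_W}$ and $g^{r_V}$. Necessity in (b) is the case $r_V=r_W=1$. Sufficiency in (b) follows from Lemma \ref{lem:norm}(iii), and does not use purification.
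\end{proof}

Together with \cite{ABP}, this gives a structural alternative for the selection of subspaces.

\begin{corollary}
Consider a Kraus family that is block diagonal, with irreducible blocks, for an orthogonal decomposition $\bigoplus_\alpha\cH_\alpha$ with projectors $M_\alpha$. If no two blocks are related as in Theorem \ref{thm:main}(a), then there are $C,\gamma>0$ such that
\[
\mathbb E\Big[\sum_{\alpha\ne\beta}\sqrt{\tr(M_\alpha\rho_n)\tr(M_\beta\rho_n)}\Big]\le Ce^{-\gamma n}\qquad\text{for all }n .
\]
If two blocks are so related, then their weights $\tr(M_\alpha\rho_n)$ are constant in time when the initial state is a mixture of their invariant states.
\end{corollary}

\begin{proof}
In the first case \textbf{(ID)} holds, and the bound is the selection theorem of \cite[Section 3]{ABP}. In the second case both blocks give the same probability to every word.
\end{proof}

\begin{remark}\label{rem:param}
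In the purifying case, \eqref{eq:ptr} describes the Kraus operators themselves. An irreducible family is a minimal realization of each of its nonzero amplitudes. A minimal realization is unique up to similarity, and is a subquotient of every realization \cite[Chapter 2]{BR}. Hence $V$ is a composition factor of $A\otimes B$, and $W$ is a composition factor of $A\otimes\bar B$. Both are determined up to similarity by the right-hand sides of \eqref{eq:ptr}. The similarity can be taken unitary: if $V$ and $TVT^{-1}$ are both Kraus families, then $\Phi^\dag(T^\dag T)=T^\dag T$, so $T^\dag T$ is scalar by \eqref{eq:cesaro}.

The normalization is not a further constraint. By the Perron--Frobenius theorem \cite{EHK}, every nonzero irreducible family is similar to $\lambda W$, for some $\lambda>0$ and some Kraus family $W$. If one of its amplitudes has the same modulus as a nonzero amplitude of $V$, then $\lambda=1$. Indeed, for a nonzero amplitude $f$ of an irreducible Kraus family, the sequence $\sum_{w\in\cO^n}|f(w)|^2$ is bounded and has a positive Ces\`aro limit.
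\end{remark}

Let us give three examples, all normalized as in Remark \ref{rem:param}.

\paragraph{Phases and global time reversal.} If $B_i=e^{-\mathrm i\theta_i/2}$ is scalar, then \eqref{eq:ptr} gives $W_i=e^{\mathrm i\theta_i}V_i$ up to a unitary. If $A_i=1$, it gives $W=\bar V$ up to a unitary.

\paragraph{Subspaces of different dimensions.} Let $B$ be a family of invertible $2\times2$ matrices generating a Zariski dense subgroup of $PGL_2(\CC)$, viewed as a real algebraic group. The families $\mathrm{Sym}^2B$ on $\CC^3$ and $B\otimes\bar B$ on $\CC^4$ are irreducible. They have amplitudes $k^2$ and $k\bar k$, where $k(w)=\langle b',B_wb\rangle$. Both purify, because the $B_w$ are unbounded in $PGL_2(\CC)$. Thus a three-level system and a four-level system can produce the same stationary record.

\paragraph{Reversal between jumps.} Let $\cO=\{0,1\}$, and let $V_1=|\psi\rangle\langle\phi|$ be a jump operator of rank one. With $c(n)=\langle\phi,V_0^n\psi\rangle$, the amplitude of the word $0^{n_0}10^{n_1}1\cdots10^{n_m}$ is $\prod_sc(n_s)$. Fix an integer $q\ge2$. Let $c'(n)=\overline{c(n)}$ if $q$ divides $n$, and $c'(n)=c(n)$ otherwise. This is a linear recurrence sequence. Take a minimal realization $c'(n)=\langle\phi',W_0^n\psi'\rangle$ and put $W_1=|\psi'\rangle\langle\phi'|$. Minimality makes $W$ irreducible, and $\PP_W=\PP_V$. Here $k$ is the product of the $c(n_s)$ with $q\mid n_s$.

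\section{Phase retrieval for rational series}\label{sec:phase}

This section is devoted to Theorem \ref{thm:phase}. In a factorial ring, the identity $f\bar f=g\bar g$ yields the desired factorization up to a unit. Our task is to transfer the identity to such a ring, in a way that lets the factors return as rational series.

A language $L\subset\cO^*$ is \emph{regular} if it is recognized by a finite automaton. It is a \emph{prefix code} if its words are nonempty and none is a proper prefix of another. A word has at most one factorization into words of a prefix code. We use the following facts \cite{BR}. The indicator of a regular language is rational. If $f$ and $f'$ are rational, then so is $w\mapsto\sum_{w=uv}f(u)f'(v)$. If $F$ is a rational series over a finite alphabet $\Sigma$, and $(e_\tau)_{\tau\in\Sigma}$ are rational series over $\cO$ vanishing on the empty word, then
\begin{equation}\label{eq:subst}
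w\longmapsto\sum_m\ \sum_{\tau_1,\dots,\tau_m}\ \sum_{w=w_1\cdots w_m}F(\tau_1\cdots\tau_m)\prod_{s=1}^me_{\tau_s}(w_s)\quad\text{is rational.}
\end{equation}

\subsection{Technical lemmas}

We work with commutative $\CC$-algebras $R$ equipped with an antilinear ring involution $x\mapsto\bar x$. Tensor products are over $\CC$. A \emph{point} of $R$ is an algebra homomorphism $\eta:R\to\CC$, written $x\mapsto x(\eta)$. It is \emph{real} if it commutes with conjugation. A matrix over $R$ is real if its entries are fixed by the involution.

\begin{definition}
The ring $R$ is \emph{good} if:
\begin{enumerate}
\item[(G1)] it is a unique factorization domain;
\item[(G2)] $R[1/e]\cong\CC[x_1,\dots,x_n][1/p_0]$ as a $\CC$-algebra, for some $n\ge0$ and some nonzero $e$ and $p_0$;
\item[(G3)] every nonzero element of $R$ is nonzero at some real point.
\end{enumerate}
\end{definition}

We do not require $R$ to be finitely generated. We shall use Nagata's criterion in the following form. Let $t_1,\dots,t_n$ be prime elements of a domain $R$, such that no nonzero element is divisible by all the powers of some $t_j$. If $R[1/(t_1\cdots t_n)]$ is factorial, then so is $R$.

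\begin{lemma}\label{lem:good}
\textup{(a)} If $R$ and $R'$ are good, then $R\otimes R'$ is good, and the primes of $R$ and of $R'$ remain prime in it.

\textup{(b)} Let $G$ be a connected linear algebraic group over $\RR$. There is a homomorphism $\hat G\to G$ of connected linear algebraic groups over $\RR$ such that $\CC[\hat G]$ is good and $\hat G(K)\to G(K)$ is onto for every field $K\supset\RR$.
\end{lemma}

\begin{proof}
(a) The ring $R\otimes R'$ embeds in its localization $R[1/e]\otimes R'[1/e']\cong\CC[x,x'][1/(p_0p_0')]$. It is therefore a domain satisfying (G2). If $p$ is a prime of $R$, then $(R/pR)\otimes R'$ embeds in the domain $(R/pR)[x'][1/p_0']$, so $p$ remains prime. Expanding in a basis of $R'$ shows that no nonzero element is divisible by all the powers of $p$, and also gives (G3). The same holds for primes of $R'$. Nagata's criterion, applied to the prime factors of $e$ and $e'$, gives (G1).

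(b) Write $G=U\rtimes H$, with $U$ unipotent and $H$ reductive. Take a $z$-extension $\hat H\to H$ \cite[\S1]{Kot}. This is a surjection from a connected reductive group with simply connected derived group, whose kernel is a central induced torus. Put $\hat G=U\rtimes\hat H$. Surjectivity on $K$-points follows from Hilbert's Theorem 90. As a complex variety, $\hat G$ is the product of an affine space, a torus and a simply connected semisimple group. The last factor has a factorial coordinate ring \cite{Pop}, which gives (G1). A connected linear algebraic group is a rational variety over $\CC$, and its real points are Zariski dense \cite[14.14 and 18.3]{Bor}. This gives (G2) and (G3).
\end{proof}

Fix a monoid homomorphism $\mu:\cO^*\to M_D(\RR)$. Let $Z\subset M_D(\RR)$ be the Zariski closure of its image. It is stable under products and contains $I$.

\begin{definition}
A \emph{chart} is a regular language $L$, together with a good ring $R$, a real matrix $M\in M_D(R)$ and real points $(\eta_w)_{w\in L}$ of $R$, such that:
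\begin{enumerate}
\item[(C1)] $M(\eta)\in Z$ for every real point $\eta$, and $M(\eta_w)=\mu(w)$ for every $w\in L$;
\item[(C2)] for each $x\in R$, the series equal to $x(\eta_w)$ on $L$ and to $0$ elsewhere is rational.
\end{enumerate}
The \emph{rank} of the chart is the rank of $M$ over the fraction field of $R$.
\end{definition}

A single word is a chart, with $R=\CC$. A regular subset of a chart is a chart of the same rank. If $L$ and $L'$ are charts and each word of $LL'$ factors in only one way, then $LL'$ is a chart, with ring $R\otimes R'$ and matrix $MM'$. In such a product the two matrices always have independent variables, even if $L=L'$.

We shall prove that $\cO^*$ is a finite union of charts. The next lemma treats arbitrarily long products along which the rank does not drop. Reducing such products to a group, and then inducting on the rank, is a known method for matrix semigroups; see in particular \cite{HOPW}. The additional work is to obtain a factorial ring, which will be an extended Rees algebra, and to keep its elements rational.

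\begin{lemma}\label{lem:run}
Let $L_1,\dots,L_n$ be disjoint charts of the same rank $r\ge1$, whose union is a prefix code. Draw an edge $j\to k$ if the chart $L_jL_k$ has rank $r$. Call a word a \emph{run} if it is empty or belongs to $L_{j_1}\cdots L_{j_m}$ for some path $j_1\to\dots\to j_m$. Then the set of runs is a finite union of charts.
\end{lemma}

\begin{proof}
The set of runs is regular. A path splits uniquely into at most $n$ segments lying in distinct strongly connected components. By taking products of charts and regular subsets, we may therefore assume that the graph is strongly connected. We may also assume that it has an edge.

Denote the ring and matrix of $L_j$ by $R_j$ and $M_j$. The Frobenius rank inequality gives
\begin{equation}\label{eq:frob}
\rk Y=\rk XY=\rk YX'=r\quad\Longrightarrow\quad\rk XYX'=r .
\end{equation}
In particular, $M_{j_1}\cdots M_{j_m}$ has rank $r$ along every path.

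\medskip\noindent\emph{Step 1: reduction to a group.}
For each $j$, take paths with at least one edge from $1$ to $j$ and from $j$ to $1$. Specializing their intermediate factors at suitable real points, we find $y_j,z_j\in Z$ such that $M_1y_jM_j$ and $M_jz_jM_1$ have rank $r$. Now specialize the outer factor $M_1$ at one real point, chosen so that these finitely many ranks remain equal to $r$. This is possible by (G3). The value of $M_1$ at this point is an element of $Z$ of rank $r$. Write it as $PQ$, with $P$ real of size $D\times r$ and $Q$ real of size $r\times D$. Put
\[
Q_j=Qy_j,\qquad P_j=z_jP,\qquad N_j=Q_jM_jP_j,\qquad C_{jk}=Q_jM_jM_kP_k\quad(j\to k).
\]
By \eqref{eq:frob}, the $r\times r$ matrices $N_j$ and $C_{jk}$ are invertible over the fraction fields of $R_j$ and $R_j\otimes R_k$. Writing $M_j$ as a product of a $D\times r$ matrix and an $r\times D$ matrix, we see that
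\begin{equation}\label{eq:MPQ}
M_j=M_jP_jN_j^{-1}Q_jM_j .
\end{equation}
Hence, along a path,
\begin{equation}\label{eq:path}
M_{j_1}\cdots M_{j_m}=M_{j_1}P_{j_1}\big(N_{j_1}^{-1}C_{j_1j_2}N_{j_2}^{-1}\cdots C_{j_{m-1}j_m}N_{j_m}^{-1}\big)Q_{j_m}M_{j_m}.
\end{equation}

Since $PQ\in Z$, the set $QZP\cap GL_r(\RR)$ is a semigroup. Its Zariski closure $G$ in $GL_r$ is thus an algebraic group over $\RR$, with dense real points. By (C1) and (G3), $N_j$ and $C_{jk}$ are points of $G$. Moreover $P(QZP)Q\subset Z$ and $Z$ is closed, so
\begin{equation}\label{eq:inZ}
P_j\,g\,Q_k\in Z\qquad\text{for all }g\in G(\RR)\text{ and all }j,k .
\end{equation}

\medskip\noindent\emph{Step 2: passage to a connected group with a good ring.}
Write $[\,\cdot\,]$ for the class in the finite group $G/G^\circ$, and choose a real representative $x_\kappa$ of each class $\kappa$. Replace each vertex $j$ by the pairs $(j,\kappa)$, all carrying the chart $L_j$. Put $\kappa'=\kappa[N_j]^{-1}$ and
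\[
P_{(j,\kappa)}=P_jx_\kappa^{-1},\qquad Q_{(j,\kappa)}=x_{\kappa'}Q_j .
\]
Replace each edge $j\to k$ by the edges $(j,\kappa)\to(k,\kappa'[C_{jk}])$. The new matrices $N$ and $C$ lie in $G^\circ$, and \eqref{eq:MPQ}, \eqref{eq:path} and \eqref{eq:inZ} still hold. Each old path lifts to exactly one new path whose first vertex has trivial $\kappa$. From now on, $j,k,l$ denote the new vertices.

Fix a vertex $a$ with trivial $\kappa$, and any vertex $b$. Let $\Pi$ be the set of paths $\pi=(j_1,\dots,j_m)$ from $a$ to $b$ with $m\ge2$, and let $L$ be the union of the corresponding languages. It is regular, and each of its words determines both $\pi$ and its factorization along $\pi$. It suffices to prove that $L$ is a chart.

Let $\hat G\to G^\circ$ be given by Lemma \ref{lem:good}(b). Lift $N_j^{-1}$ and $C_{jk}$ to points $\nu_j$ and $\gamma_{jk}$ of $\hat G$, over the subfields of $\Frac R_j$ and $\Frac(R_j\otimes R_k)$ fixed by the involution. Define
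\[
R_0=R_a\otimes\CC[\hat G]\otimes R_b,\qquad M=M_aP_a\,g\,Q_bM_b\in M_D(R_0),
\]
where $g$ is the image in $G^\circ$ of the variable $\hat g$ of $\hat G$. The ring $R_0$ is good. By \eqref{eq:inZ} and (G3), every polynomial vanishing on $Z$ vanishes at $M$.

For $\pi\in\Pi$, let $R_\pi=R_{j_1}\otimes\dots\otimes R_{j_m}$. Let $\theta_\pi:R_0\to\Frac R_\pi$ send $R_a$ to the first factor and $R_b$ to the last, and substitute
\begin{equation}\label{eq:gpi}
\hat g\longmapsto\nu_{j_1}\gamma_{j_1j_2}\nu_{j_2}\cdots\gamma_{j_{m-1}j_m}\nu_{j_m}.
\end{equation}
This homomorphism commutes with the involutions, and $\theta_\pi(M)=M_{j_1}\cdots M_{j_m}$ by \eqref{eq:path}. Its values have denominators, which may vanish on actual words. The next step removes them.

\medskip\noindent\emph{Step 3: removal of the denominators.}
Choose finite sets $S_j$ of primes of $R_j$, and finite sets $S_{jk}$ of primes of $R_j\otimes R_k$, all stable under the involution, with the following properties. The point $\nu_j$ is defined after inverting $S_j$. The point $\gamma_{jk}$ is defined after inverting $S_j$, $S_k$ and $S_{jk}$. No element of $S_{jk}$ is associated to an element of one of the two tensor factors.

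Placed at one position of $\pi$, or at two consecutive positions, these give primes of $R_\pi$, which we call \emph{listed}. Two listed primes are associated only if they occupy the same positions and are already associated in the corresponding ring $R_j$ or $R_j\otimes R_k$. To see this, evaluate at points all the positions not occupied by one of them, noting that units remain units.

A \emph{defect} $\delta$ consists of a row of the following table, a window of the indicated form, and a prime $p_\delta$ in the indicated set.
\[
\begin{array}{l|l|l|l|l}
 &\text{window}&p_\delta\text{ in}&\text{local factor }\ell&\text{substitution}\\\hline
\text{bond}&j\to k&S_{jk}&\gamma_{jk}&\hat g\mapsto g'\ell g''\\
\text{inner site}&j\to k\to l&S_k&\gamma_{jk}\nu_k\gamma_{kl}&\hat g\mapsto g'\ell g''\\
\text{first site}&a\to l&S_a&\nu_a\gamma_{al}&\hat g\mapsto\ell g''\\
\text{last site}&j\to b&S_b&\gamma_{jb}\nu_b&\hat g\mapsto g'\ell
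\end{array}
\]
The set $\Delta$ of defects is finite. Write $\delta\sim\delta'$ if two defects have the same row and window and their primes are associated. Let $\bar\delta$ be obtained from $\delta$ by conjugating the prime. An \emph{occurrence} of $\delta$ in $\pi$ is an occurrence of its window, required to be at the beginning of $\pi$ in the third row and at the end in the fourth. Each occurrence gives a listed prime of $R_\pi$, and every listed prime arises in this way.

Let $\Omega_\delta$ be the tensor product of $R_a$, $R_b$, a copy of $\CC[\hat G]$ for each of the variables $g',g''$ present, and a new copy of the ring of each vertex of the window. There is one exception: in the last two rows, the vertex carrying the prime uses the existing factor $R_a$, respectively $R_b$. The substitution in the table defines a homomorphism $\Theta_\delta:R_0\to\Frac\Omega_\delta$. It is injective, because translations of $\hat G$ are automorphisms. We thus obtain a valuation on $R_0$,
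\[
v_\delta(\varphi)=\ord_{p_\delta}\Theta_\delta(\varphi).
\]
It depends only on the class of $\delta$, and $v_{\bar\delta}(\bar\varphi)=v_\delta(\varphi)$.

We claim that the prime $p$ of $R_\pi$ given by an occurrence of $\delta$ satisfies
\begin{equation}\label{eq:ord}
\ord_p\theta_\pi(\varphi)\ge v_\delta(\varphi)\qquad(\varphi\in R_0).
\end{equation}
Write $\Theta_\delta(\varphi)=p_\delta^{v_\delta(\varphi)}\omega/e$, where $\omega\in\Omega_\delta$ and $e$ is a product of listed primes of the window that are not associated to $p_\delta$. In \eqref{eq:gpi}, the factors outside $\ell$ have no denominator associated to $p$. They are therefore points of $\hat G$ over the local ring $(R_\pi)_{(p)}$. Send $g'$ and $g''$ to the products of the factors to the left and to the right of $\ell$, and send the other tensor factors of $\Omega_\delta$ to their positions in $\pi$. This defines a homomorphism $\Omega_\delta\to(R_\pi)_{(p)}$. It takes $p_\delta$ to $p$ and $e$ to a unit, and it turns $\Theta_\delta(\varphi)$ into $\theta_\pi(\varphi)$. This proves \eqref{eq:ord}.

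Introduce variables $t_\delta$, $\delta\in\Delta$, with $\overline{t_\delta}=t_{\bar\delta}$. Extend $v_\delta$ to a valuation of the Laurent polynomial ring $R_0[t^{\pm1}]$ by
\[
v_\delta\Big(\sum_{\mathbf n\in\mathbb Z^\Delta}\varphi_{\mathbf n}t^{\mathbf n}\Big)=\min_{\mathbf n}\Big(v_\delta(\varphi_{\mathbf n})+\sum_{\delta'\sim\delta}n_{\delta'}\Big),
\]
and define
\[
R=\{x\in R_0[t^{\pm1}]:v_\delta(x)\ge0\text{ for all }\delta\in\Delta\}.
\]
This ring is stable under the involution, and is spanned by its elements of the form $\varphi t^{\mathbf n}$. We have $t_\delta R=\{x\in R:v_\delta(x)>0\}$. So $t_\delta$ is prime, and no nonzero element is divisible by all its powers. Inverting all the $t_\delta$ gives $R_0[t^{\pm1}]$, which is good. Hence $R$ satisfies (G2) and (G3), and it satisfies (G1) by Nagata's criterion.

The entries of $M$ belong to $R$. Indeed, $C_{jk}$ has no denominators, and \eqref{eq:MPQ} gives
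\begin{gather*}
C_{jk}N_k^{-1}C_{kl}=Q_jM_jM_kM_lP_l,\\
M_aP_aN_a^{-1}C_{al}=M_aM_lP_l,\qquad C_{jb}N_b^{-1}Q_bM_b=Q_jM_jM_b .
\end{gather*}
So $\Theta_\delta(M)$ has entries in $\Omega_\delta$ in all four cases.

Extend $\theta_\pi$ by sending $t_\delta$ to the product of the listed primes given by all the occurrences of $\delta$ in $\pi$. It still commutes with the involutions. If $\varphi t^{\mathbf n}\in R$, then the only possible denominators of $\theta_\pi(\varphi t^{\mathbf n})$ are listed primes. By \eqref{eq:ord}, its order at a prime coming from $\delta$ is at least $v_\delta(\varphi)+\sum_{\delta'\sim\delta}n_{\delta'}\ge0$. Therefore
\[
\theta_\pi(R)\subset R_\pi .
\]
For $w=w_1\cdots w_m\in L$ with path $\pi$, we can now define a real point of $R$ by
\[
\eta_w=(\eta_{w_1}\otimes\dots\otimes\eta_{w_m})\circ\theta_\pi .
\]
Then $M(\eta_w)=\mu(w_1)\cdots\mu(w_m)=\mu(w)$. Since $M$ satisfies the equations of $Z$, condition (C1) holds.

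\medskip\noindent\emph{Step 4: rationality.}
It remains to check (C2) for $x=\varphi t^{\mathbf n}\in R$. Put $q_\pi=\theta_\pi(x)\in R_\pi$. Every regular function on $\hat G$ is a matrix coefficient of a finite-dimensional representation. Hence $q_\pi$ is a sum of a fixed number of expressions
\begin{equation}\label{eq:mps}
\alpha\cdot\big\langle u',\sigma(\nu_{j_1})\sigma(\gamma_{j_1j_2})\cdots\sigma(\nu_{j_m})u\big\rangle\cdot\beta\cdot\prod_{\delta\in\Delta}\ \prod_{\text{occurrences of }\delta}p_\delta^{\,n_\delta},
\end{equation}
where $\alpha\in R_a$, $\beta\in R_b$, the representation $\sigma$ and the vectors $u,u'$ do not depend on $\pi$. We shall evaluate \eqref{eq:mps} away from its poles and then interpolate.

We first show that there are finite-dimensional subspaces $E_k\subset R_k$ such that
\begin{equation}\label{eq:E}
q_\pi\in E_{j_1}\otimes\dots\otimes E_{j_m}\qquad\text{for all }\pi\in\Pi .
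\end{equation}
Fix a position $s$ with $j_s=k$, and let $K$ be the fraction field of the tensor product of the other positions. Only boundedly many factors of \eqref{eq:mps} involve position $s$, and they come from a finite list. So $q_\pi$ is a quotient of two elements of $E'_k\otimes K$, where $E'_k\subset R_k$ is a finite-dimensional space independent of $\pi$ and $s$. Embed $R_k$ in $\CC[x_1,\dots,x_n][1/p_0]$ by (G2). On the nonzero elements of $E_k'\otimes K$, the total degree and the orders along the irreducible factors of $p_0$ are bounded in absolute value, independently of $K$. The same is then true of $q_\pi$, if it is nonzero. Since $q_\pi\in R_\pi$, it has no other poles. Thus $p_0^{N}q_\pi$ is a polynomial in $x_1,\dots,x_n$ of degree at most $N'$, with $N$ and $N'$ independent of $\pi$ and $s$. Let $E_k$ be the set of elements of $R_k$ with this property. Applying the argument at each position gives \eqref{eq:E}.

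For each vertex $k$ and each parity $\epsilon\in\{0,1\}$, choose points $\xi_{k,\epsilon,i}$ of $R_k$, $1\le i\le\dim E_k$, subject to two requirements. Evaluation at these points must be injective on $E_k$. No prime of $S_k$ may vanish at a chosen point, and no prime of $S_{jk}$ may vanish at a pair of chosen points of opposite parities. These requirements amount to the nonvanishing of one nonzero element of a tensor product of good rings, so they can be met. Let $(e_{k,\epsilon,i})_i$ be the basis of $E_k$ dual to $(\xi_{k,\epsilon,i})_i$. Then
\[
q_\pi=\sum_{i_1,\dots,i_m}q_\pi(\xi_{\tau_1},\dots,\xi_{\tau_m})\;e_{\tau_1}\otimes\dots\otimes e_{\tau_m},\qquad\tau_s=(j_s,\ s\bmod2,\ i_s).
\]

Let $F(\tau_1\cdots\tau_m)$ be the coefficient in this sum, and let $F$ vanish on all other words in the finite alphabet of triples. No denominator in \eqref{eq:mps} vanishes at $(\xi_{\tau_1},\dots,\xi_{\tau_m})$. So $F$ is a finite sum of products of constant matrices, each determined by at most three consecutive triples, with additional factors at the two ends. A weighted automaton that remembers the last two triples computes such a product. Thus $F$ is rational.

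By (C2) for $L_k$, each $e_{k,\epsilon,i}$ defines a rational series supported in $L_k$. Substitute these series into $F$ as in \eqref{eq:subst}. Since each word of $L$ has only one path and one factorization, the result equals $x(\eta_w)$ on $L$ and $0$ elsewhere. This proves (C2).
\end{proof}

\begin{proposition}\label{prop:charts}
The set $\cO^*$ is a finite disjoint union of charts.
\end{proposition}

\begin{proof}
We prove the following by descending induction on $r$.

\smallskip\noindent$(H_r)$ \emph{There is a finite family of charts such that every word either lies in one of them, or has a nonempty prefix in one of them of rank at most $r$.}

\smallskip\noindent For $(H_D)$, take the empty word and the letters. Assume $(H_r)$ with $r\ge1$. Consider the nonempty words that lie in a chart of the family of rank at most $r$, and let $X$ be the set of those that are minimal for the prefix order. It is a regular prefix code. Split it into disjoint charts $L_1,\dots,L_n$ of rank at most $r$. The set $T$ of words with no prefix in $X$ is regular, and is a finite union of charts by $(H_r)$. Every word factors uniquely as
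\[
w=w_1\cdots w_m\,w',\qquad m\ge0,\quad w_s\in L_{j_s},\quad w'\in T .
\]

Apply Lemma \ref{lem:run} to those $L_j$ that have rank exactly $r$. If $w_1\cdots w_m$ is a run, then $w$ lies in the product of a chart of runs and a chart of $T$. Otherwise, let $s$ be the first index such that $w_1\cdots w_s$ is not a run. Then either $L_{j_s}$ has rank less than $r$, or $s\ge2$ and $L_{j_{s-1}}L_{j_s}$ has rank less than $r$. So $w_1\cdots w_s$ lies in the product of a chart of runs with $L_{j_s}$, or with $L_{j_{s-1}}L_{j_s}$, and this product has rank less than $r$. There are finitely many such products, and factorizations in each are unique. This proves $(H_{r-1})$.

In $(H_0)$, the words having a prefix in a chart of rank zero form a regular language on which $\mu=0$. If it is nonempty, it is a chart with $R=\CC$ and $M=0$. So finitely many charts cover $\cO^*$. We make them disjoint by passing to regular subsets.
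\end{proof}

\subsection{Proof of Theorem \ref{thm:phase}}

\begin{proof}
Only necessity requires proof. Let $|f|=|g|$. Take the direct sum of realizations of $f$ and $g$, view it as a family of real matrices, and transpose it. We obtain a homomorphism $\mu:\cO^*\to M_D(\RR)$ and complex-valued linear forms $\Lambda,\Lambda'$ such that $f=\Lambda\circ\mu$ and $g=\Lambda'\circ\mu$. The polynomial $|\Lambda|^2-|\Lambda'|^2$ vanishes on $Z$.

Consider a chart from Proposition \ref{prop:charts}. By (C1) and (G3), the elements $x=\Lambda(M)$ and $y=\Lambda'(M)$ of its ring satisfy $x\bar x=y\bar y$. Suppose that $x\ne0$. Write $x=h_0k_0$ and $y=h_0k_1$, with $k_0$ and $k_1$ coprime. Then $k_0\bar k_0=k_1\bar k_1$. So $k_1$ divides $\bar k_0$, and $k_0$ divides $\bar k_1$. Hence $k_1=u\bar k_0$ for a unit $u$, and we have
\begin{equation}\label{eq:local}
x=h_0k_0,\qquad y=u\,h_0\bar k_0,\qquad u\bar u=1 .
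\end{equation}
If $x=0$, then $y=0$, and \eqref{eq:local} holds with $h_0=0$ and $k_0=u=1$.

Evaluate \eqref{eq:local} at the real points $\eta_w$, and sum over the disjoint charts. By (C2) we obtain rational series $h_0,k_0,u$ such that
\[
f=h_0k_0,\qquad g=u\,h_0\bar k_0,\qquad|u|=1\qquad\text{on }\cO^* .
\]

It remains to absorb $u$. Its pointwise inverse $\bar u$ is rational. Bell and Smertnig proved that a rational series with a rational pointwise inverse is computed by an unambiguous weighted automaton, that is, one with at most one accepting path for each word \cite[Theorem 1.2]{BS}. Replace every weight of such an automaton for $u$ by one of its square roots. This gives a rational series $v$ with $v^2=u$, and therefore $|v|=1$. The series $h=h_0v$ and $k=k_0\bar v$ satisfy $f=hk$ and $g=h\bar k$.
\end{proof}

\section{Rigidity for generic measurements}\label{sec:rigid}

We now show that for most families $V$ the conclusion can be made more explicit. No assumption is made on $W$ beyond irreducibility. In particular, its operators may be singular. The use of Zariski closures follows the rigidity theory of length spectra and of matrix equilibrium states, which concerns invertible matrices \cite{DK,MS}.

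\begin{theorem}\label{thm:rigid}
Let $V$ be a Kraus family on $\cH=\CC^d$, $d\ge2$. Suppose that the $V_i$ are invertible and generate a Zariski dense subgroup of $PGL_d(\CC)$, viewed as a real algebraic group. Let $W$ be an irreducible Kraus family on a finite-dimensional space $\cK$. Then $\PP_V=\PP_W$ if and only if $W$ is similar to $V\otimes U$ or to $\bar V\otimes U$, for a family $U$ with $\|U_w\|\asymp1$.

In particular, if $\dim\cK<2d$, then $\PP_V=\PP_W$ if and only if $W_i=e^{\mathrm i\theta_i}\,TV_iT^{-1}$ for some real numbers $\theta_i$ and some unitary or antiunitary map $T$.
\end{theorem}

\begin{remark}
If $|\cO|\ge2$, the assumption on $V$ holds for almost every Kraus family. Indeed, the pairs generating a Zariski dense subgroup form a nonempty Zariski open set \cite[Theorem 4.1]{BGGT}. By the normalization in Remark \ref{rem:param}, some Kraus family contains such a pair. Finally, the Kraus families form a connected real analytic manifold.
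\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
Sufficiency follows from Lemma \ref{lem:norm}. Assume $\PP_V=\PP_W$. Let $Z$ now denote the real Zariski closure of $\{(V_w,W_w)\}$ in $GL(\cH)\times\mathrm{End}(\cK)$. The polynomial identity $\tr(X\rho_VX^\dag)=\tr(Y\rho_WY^\dag)$ holds on this monoid. Hence
\begin{equation}\label{eq:spr}
\|X\|\asymp\|Y\|\quad\text{and}\quad\spr(X)=\spr(Y)\qquad\text{for }(X,Y)\in Z .
\end{equation}

Choose $(X_0,Y_0)\in Z$ with $Y_0$ of minimal rank. This rank is positive, and it equals $\rk Y_0^2$. Let $e$ be the projection onto the range of $Y_0$ along its kernel. The Zariski closure of the positive powers of $(X_0,Y_0)$ in $GL(\cH)\times GL(e\cK)$ is a group, so $(I,e)\in Z$. By minimality of the rank,
\[
G=\{(X,eYe):(X,Y)\in Z\}
\]
is a Zariski closed subsemigroup of $GL(\cH)\times GL(e\cK)$. It is therefore a real algebraic group. By Burnside's theorem it acts irreducibly on $\cH$ and on $e\cK$, so it is reductive.

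The image of $G$ in $PGL_d(\CC)$ is Zariski dense. Its Lie algebra is thus a sum of ideals $\mathfrak s\oplus\mathfrak c$, where $\mathfrak c$ is the kernel of the projection and $\mathfrak s\cong\mathfrak{sl}_d(\CC)$. The ideal $\mathfrak s$ is the derived algebra of the centralizer of $\mathfrak c$, so it is normalized by $G$. Integrating it gives a continuous representation $\sigma$ of $SL_d(\CC)$ on $e\cK$ such that $(s,\sigma(s))\in G$ and
\begin{equation}\label{eq:normal}
Y\sigma(s)Y^{-1}=\sigma(XsX^{-1})\qquad\text{for }(X,Y)\in G .
\end{equation}

Conjugation by $X$ is an inner automorphism of $SL_d(\CC)$. So $G$ preserves each isotypic component of $\sigma$, and there is only one. Thus $\sigma$ is a multiple of $\sigma_\lambda\otimes\overline{\sigma_{\lambda'}}$, where $\sigma_\lambda$ is the holomorphic representation of highest weight $\lambda$. Applying \eqref{eq:spr} to positive diagonal matrices $s$ shows that $\lambda+\lambda'$ is the first fundamental weight. Hence one of $\lambda,\lambda'$ is zero. After replacing $V$ by $\bar V$ if necessary, $\sigma$ is a multiple of the standard representation.

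The monoid $Z$ acts on $\mathrm{Hom}(\cH,\cK)$ by $T\mapsto YTX^{-1}$. The space
\[
J=\{T\in\mathrm{Hom}(\cH,e\cK):\sigma(s)T=Ts\text{ for all }s\in SL_d(\CC)\}
\]
is nonzero, and is stable under $G$ by \eqref{eq:normal}. Let $\cU$ be an irreducible $Z$-submodule of the span of $Z\cdot J$. Then $e\,\cU\subset J$. Let $U_i$ be the action of $(V_i,W_i)$ on $\cU$. The evaluation map $\cH\otimes\cU\to\cK$ is nonzero and intertwines $V\otimes U$ with $W$. It is therefore onto. In particular, the operator $e':T\mapsto eT$ is nonzero on $\cU$.

Since $e\,\cU\subset J$, the element $(s,\sigma(s))$ acts on $\cH\otimes\cU$ as $s\otimes e'$. By Zariski density, the span of the $V_w\otimes U_w$ contains these operators, and hence $\mathrm{End}(\cH)\otimes e'$. It then contains $\mathrm{End}(\cH)\otimes U_ue'U_v$ for all words $u$ and $v$. By Burnside's theorem it contains all the operators on $\cH\otimes\cU$. So $V\otimes U$ is irreducible, and the evaluation map is an isomorphism. Finally, $\|V_w\|\,\|U_w\|\asymp\|W_w\|\asymp\|V_w\|$ gives $\|U_w\|\asymp1$.

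If $\dim\cK<2d$, then the $U_i$ are scalars of modulus one. The similarity can be taken unitary by Remark \ref{rem:param}.
\end{proof}

\section{Conclusion}

The results of \cite{ABP,BGP} show that a quantum trajectory separates, exponentially fast, the minimal invariant subspaces whose records have different laws. We have described the subspaces that it does not separate, for discrete-time measurements with perfect detection in finite dimension. Under purification, they are exactly those related by a partial time reversal. The same description gives the ambiguity that remains when a purifying irreducible measurement is reconstructed, within that class, from its stationary record.

Some questions are not settled here. Without purification, Theorem \ref{thm:main}(a) is still an equivalence, but it concerns determinants, which do not in general determine the Kraus operators. The families $A$ and $B$ in \eqref{eq:ptr} need not be Kraus families, and we give no bound on their dimensions. Finally, we have not treated imperfect detection, where the probability of a word is a sum of many squared amplitudes and Proposition \ref{prop:modulus} does not apply.

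\end{document}
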